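# Powerball Delays Linear Speedup: A Tight $n^{1+2/\gamma}$ Transient for Distributed Primal-Dual SGD with Identical Costs and Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long distributed primal-dual stochastic gradient descent (SGD) takes to reach linear speedup when each of $n$ agents applies the "powerball" map $\operatorname{sgn}(g)|g|^\gamma$, $0<\gamma<1$, to its stochastic gradient. We assume identical smooth non-convex costs and symmetric noise, which removes the known sources of bias. For each horizon $T$, we construct a two-dimensional problem on which the expected squared gradient norm stays $\Omega(T^{-(1+\gamma)/(2+\gamma)})$, for every network and every deterministic non-increasing step size schedule. In fixed dimension and on graphs of bounded condition number, we prove the upper bound $\mathcal O(1/\sqrt{nT}+T^{-(1+\gamma)/(2+\gamma)})$. The worst-case transient time in this setting is therefore $\Theta(n^{1+2/\gamma})$, compared with the known $\mathcal O(n^3)$ without powerball. With a parameter server and a constant step size, it is $\Theta(n^{1/\gamma})$.

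## I. Introduction

The main reason to distribute SGD is that more agents should need fewer iterations. Suppose that $n$ agents, linked by a graph, solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is smooth and possibly non-convex. A method has *linear speedup* if its average squared gradient norm over $T$ iterations is $\mathcal O(1/\sqrt{nT})$. The number of iterations needed before this rate applies is the *transient time*.

Zhang and Bailey [1] proposed to accelerate a primal-dual method for (1) by applying the powerball map to each local stochastic gradient. For $\gamma\in[\frac12,1]$ and $T>n^3$, their Theorem 1 states the rate $\mathcal O(1/\sqrt{nT})+\mathcal O(n/T)$. In this paper, we show that the threshold $n^3$ is out of reach for every $\gamma<1$, even under much more favorable assumptions. We also find the correct threshold under those assumptions.

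### A. Literature Review

Without a nonlinearity, transient times of $\mathcal O(n^3)$ on well-connected graphs are known for decentralized SGD [2], [3], for $\mathrm D^2$ and gradient tracking [4], and for the primal-dual method [5]. The tuned rate is $\mathcal O(1/\sqrt{nT}+T^{-2/3})$ [3]. Under finite variance, clipping keeps the $n^3$ transient up to logarithms [6]. Lower bounds on the network dependence of linear gradient tracking are given in [7].

The powerball map was introduced in [8] and applied to SGD in [9]. Its endpoint $\gamma=0$ is signSGD [10], which can fail under skewed noise [11]. For powerball, [12] observed that skewed noise or different local costs can reverse the averaged direction, and obtained convergence by giving the nonlinear term a vanishing weight. Identical costs and symmetric noise are the usual way to exclude such bias. The analysis of majority vote in [10] assumes both, together with unimodality.

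The closest negative result that we know is in [13]. There, noise transverse to the gradient prevents linear speedup for decentralized Muon, solely because the nonlinearity precedes the averaging. We keep this order of operations fixed and show that disagreement between agents causes a further polynomial loss. We know of no earlier lower bound on the transient time of a powerball method.

Our first construction borrows the idea of an asymmetric periodic potential from Brownian ratchets [14]. Our second fits the cost to a prescribed trajectory, as in [15], [16].

### B. Contributions

1) For $0<\gamma<1$, we prove an $\Omega(T^{-(1+\gamma)/(2+\gamma)})$ lower bound with identical costs on $\mathbb R^2$ and Gaussian noise in one coordinate. For each $T$, a single problem works for all $n$, all graphs, all primal-dual gains, and all deterministic step sizes that at most double between iterations.

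2) For identical costs, symmetric noise, fixed dimension and bounded graph condition number, we prove an upper bound that matches throughout the transient. The transient time is $\Theta(n^{1+2/\gamma})$, which is $\Theta(n^5)$ at $\gamma=\frac12$.

3) For the same problems, we show that the parameter-server version with a constant step size has transient time $\Theta(n^{1/\gamma})$. At $\gamma=0$, with constant step sizes, neither version has any worst-case speedup beyond a constant factor.

### C. Outline

Section II gives the setting. Section III states and proves the lower and upper bounds. Section IV derives the transient times, and Section V concludes. Two technical lemmas are proved in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^m}=(\mathbb E|X|^m)^{1/m}$. A bar denotes the average over agents. $\mathcal F_k$ is the history before the samples of iteration $k$ are drawn, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Positive constants $c,C$ may change between lines and never depend on $n$, $T$ or the step sizes. We write

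$$\mathcal E_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2,\qquad \delta_k^2=\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2 .$$

The gradient is measured in the $(1+\gamma)$-norm in [1]. Since $\|g\|\le\|g\|_{1+\gamma}\le\sqrt p\,\|g\|$, our results also hold in that norm.

## II. Preliminaries

### A. Graph Theory

Let $L$ be the Laplacian of a weighted undirected graph on the agents. Its rows and columns sum to zero. Its largest eigenvalue is $\rho(L)$, and its smallest positive eigenvalue is $\rho_2(L)$.

### B. Smooth Function

A function is *1-smooth* if its gradient is 1-Lipschitz. If its minimum is $f^*$, then

$$f(x+e)\le f(x)+\langle\nabla f(x),e\rangle+\tfrac12\|e\|^2,\qquad \|\nabla f(x)\|^2\le2(f(x)-f^*).\tag{2}$$

### C. Powerball Term

For $\gamma\in[0,1)$, let $\sigma(t)=\operatorname{sgn}(t)|t|^\gamma$, applied coordinatewise to vectors. We use $\operatorname{sgn}(0)=0$ and $|t|^0=1$. The map is odd and non-decreasing, and

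$$|\sigma(s)-\sigma(t)|\le2^{1-\gamma}|s-t|^\gamma.\tag{3}$$

Put $\psi(t)=t^2(1+|t|)^{\gamma-1}$.

**Lemma 1.** *Let $\xi$ be symmetric with $\mathbb E\xi^2\le1$, and also unimodal if $\gamma=0$. Then $h(t)=\mathbb E\sigma(t+\xi)$ satisfies $|h(t)|\le2|t|^\gamma$ and $t\,h(t)\ge c\,\psi(t)$, where $c$ depends only on $\gamma$. If $\xi$ is standard Gaussian, then $|h(t)|\le|t|$.*

**Proof:** The function $h$ is odd, so (3) gives the first bound. Let $t>0$. If $\gamma>0$, then symmetry, the formula $\sigma'(w)=\gamma|w|^{\gamma-1}$ and Jensen's inequality give

$$h(t)=\tfrac12\mathbb E[\sigma(|\xi|+t)-\sigma(|\xi|-t)]\ge\gamma t\,\mathbb E(t+|\xi|)^{\gamma-1}\ge\gamma t(1+t)^{\gamma-1}.$$

If $\gamma=0$, Khinchine's representation of unimodal laws writes $\xi$ in distribution as $US$, with $U$ uniform on $[-1,1]$ and independent of $S\ge0$. Here $\mathbb ES=2\mathbb E|\xi|\le2$, so

$$h(t)\ge\mathbb P(|\xi|<t)\ge\mathbb E\frac{t}{t+S}\ge\frac t{t+2}.$$

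For Gaussian $\xi$, differentiating the density gives $h'(t)=\frac12\mathbb E[\xi(\sigma(t+\xi)-\sigma(t-\xi))]$. By (3), $|h'(t)|\le\mathbb E|\xi|^{1+\gamma}\le1$. ∎

We also use Burkholder's inequality [17], combined with Minkowski's inequality. For real martingale differences $d_j$ and $m\ge2$,

$$\Big\|\sum_jd_j\Big\|_{L^m}^2\le C_m\sum_j\|d_j\|_{L^m}^2.\tag{4}$$

### D. Assumptions

Since $\sigma$ is homogeneous, rescaling $x$, $f$ and the step size normalizes the smoothness constant and the variance bound to one. Fix $Q\ge1$ and $\Delta\ge1$.

**Assumption 1.** The graph is connected, and $\rho(L)/\rho_2(L)\le Q$.

**Assumption 2.** Every $f_i$ equals $f$. The function $f$ is 1-smooth, attains its minimum, and satisfies $f(0)-f^*\le\Delta$.

**Assumption 3.** Agent $i$ observes $\nabla f(x_{i,k})+\xi_{i,k}$. Given $\mathcal F_k$, the vectors $\xi_{1,k},\dots,\xi_{n,k}$ are independent, each coordinate is symmetric about zero, and $\mathbb E_k\|\xi_{i,k}\|^2\le1$. If $\gamma=0$, each coordinate is also conditionally unimodal.

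## III. Main Results

### A. Algorithm Description

All agents start at $x_{i,0}=0$. Write $u_{i,k}=\sigma(\nabla f(x_{i,k})+\xi_{i,k})$. The *primal-dual method* of [1] sets $v_{i,0}=0$ and

$$\begin{aligned}
x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_jL_{ij}x_{j,k}+\beta v_{i,k}+u_{i,k}\Big),\\
v_{i,k+1}&=v_{i,k}+\eta\beta\sum_jL_{ij}x_{j,k}.
\end{aligned}\tag{5}$$

The *server method* keeps all agents at one point:

$$x_{i,k+1}=\bar x_k-\eta\bar u_k.\tag{6}$$

Our main lower bound applies to a class that contains (5).

**Definition 1.** A *local-step method* has the form

$$x_{i,k+1}=\hat x_{i,k}-\eta_k\sum_jW_{ij}u_{j,k}.\tag{7}$$

The points $\hat x_{i,k}$ are $\mathcal F_k$-measurable and have average $\bar x_k$. The steps $\eta_k\ge0$ are deterministic. The matrix $W$ is doubly stochastic with $W_{ii}\ge\frac12$.

In (5) we always have $\sum_iv_{i,k}=0$. Thus (5) is a local-step method with $W=I$, on every graph and also with time-varying parameters. The class includes the powerball versions of decentralized SGD, $\mathrm D^2$ and gradient tracking with self-weights at least $\frac12$. All these methods, and (6), satisfy

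$$\bar x_{k+1}=\bar x_k-\eta_k\bar u_k.\tag{8}$$

### B. Lower Bounds

In this subsection, constants depend only on $\gamma$, and Assumption 1 is not needed. We take $x=(y,z)\in\mathbb R^2$ and

$$\xi_{i,k}=(0,\zeta_{i,k}),\qquad \zeta_{i,k}\text{ independent standard Gaussians}.\tag{9}$$

**Theorem 1.** *Let $\gamma\in(0,1)$, and let the noise be (9).*

*(i) For every $T\ge\Delta$, there is a cost satisfying Assumption 2 on which every local-step method, with any $n$ and with $\eta_k\le2\eta_{k-1}$ for all $k\ge1$, has*

$$\mathbb E\|\nabla f(\bar x_k)\|^2\ge c\,(\Delta/T)^{\frac{1+\gamma}{2+\gamma}}\qquad\text{for all }k\le T.$$

*(ii) For every $\eta\in(0,1]$, there is a cost satisfying Assumption 2 on which every local-step method with constant step $\eta$ has*

$$\mathbb E\|\nabla f(\bar x_k)\|^2\ge c\,\eta^{1+\gamma},\qquad \mathbb Ef(\bar x_k)-f^*\ge c\,\eta^{2+\gamma}k\qquad\text{for all }k\ge0.$$

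**Theorem 2.** *Let $\gamma\in[0,1)$, $T\ge\Delta$ and $\eta>0$, and let the noise be (9). There is a cost satisfying Assumption 2 on which (5) and (6), with constant step $\eta$ and any $n,L,\alpha,\beta$, have*

$$\mathbb E\|\nabla f(\bar x_k)\|^2\ge c\,(\Delta/T)^{\frac{1+\gamma}2}\qquad\text{for all }k\le T.$$

The idea of Theorem 1 is as follows. Each agent's own noise displaces it by about $\eta$. An asymmetric ripple in the cost converts this displacement into a skewed gradient of size $\eta$ in the noiseless coordinate $y$. The powerball map turns that gradient into a drift of size $\eta^\gamma$, which can climb a slope of size $\eta$. Meanwhile, the noisy coordinate $z$ descends a slope $a$ at speed only $\mathcal O(a)$. When $a^2$ is a small multiple of $\eta^{1+\gamma}$, the climb outweighs the descent.

**Construction.** Let $q=1/48$. Define the 1-periodic function $\Psi$ by

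$$\Psi(\theta)=\begin{cases}-q(1-3|\theta|),&|\theta|\le\frac13,\\ 2q\,(1-6|\theta-\frac12|),&|\theta-\frac12|\le\frac16.\end{cases}$$

It is $\frac14$-Lipschitz, has mean zero, and has minimum $\Psi(0)=-q$. Hence $\Phi(\theta)=\int_0^\theta\Psi$ is periodic and vanishes on the integers. After the powerball map is applied, the mean is negative:

$$\int_0^1\sigma(\Psi)=\frac{\frac13(2q)^\gamma-\frac23q^\gamma}{1+\gamma}<0.$$

By dominated convergence, we can fix $\epsilon\in(0,q/2]$, depending only on $\gamma$, such that

$$\chi(\theta)=-\sigma(\Psi(\theta)+\epsilon)\quad\text{has mean}\quad b=\int_0^1\chi>0.$$

Note that $|\chi|\le1$ and $b\le\max\chi=\chi(0)\le q^\gamma$.

For $0<\lambda\le\lambda_0:=(b\epsilon/8)^{1/(1-\gamma)}$, set

$$\tau=\epsilon\lambda,\qquad\Lambda=\epsilon\lambda^{1+\gamma},\qquad a=\sqrt{b\Lambda/8}.\tag{10}$$

Then $3\tau\le\lambda\le a\le\frac14$. Let $F$ be the convex function with minimum zero and

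$$F'(s)=\min\{1,\max\{0,\,2+4s/\Delta\}\}.$$

Thus $F'(s)=1$ for $s\ge-\Delta/4$, and $F(0)=3\Delta/8$. The two costs are

$$\begin{aligned}
f_\lambda(y,z)&=F(\tau y-az)+\lambda^2\Phi\Big(\frac{y+z}\lambda\Big),\\
\tilde f_\lambda(y,z)&=F\Big(\tau y+\frac{\tau\lambda}q\Phi\Big(\frac y\lambda\Big)-az\Big)+\lambda^2\Phi\Big(\frac y\lambda\Big).
\end{aligned}$$

The proofs of the theorems rest on three lemmas.

**Lemma 2.** *Both costs satisfy Assumption 2, with $|\partial_yf|\le\lambda$ and $|\partial_zf|\le2a$. Wherever the argument of $F$ is at least $-\Delta/4$, we have $|\partial_zf|\ge a/2$.*

**Proof:** The derivative bounds follow from $0\le F'\le1$, $|\Psi|\le2q$ and $\lambda\le a$.

Since $F'$ is 4-Lipschitz, $\nabla f_\lambda$ has Lipschitz constant at most $4(\tau^2+a^2)+\frac12\le1$. For $\tilde f_\lambda$, the gradient of the argument of $F$ has squared norm at most $9\tau^2+a^2$ and is $12\epsilon$-Lipschitz. This gives the constant $4(9\tau^2+a^2)+12\epsilon+\frac14\le1$.

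For either cost, we can hold the argument of $\Phi$ at a minimizer and increase $z$ until the $F$ term vanishes. So $f^*=\lambda^2\min\Phi$ is attained, and $f(0)-f^*\le3\Delta/8+2q\le\Delta$. ∎

The next lemma shows that one noisy step randomizes an agent's position within the ripple.

**Lemma 3.** *Let $\gamma\in(0,1)$, $|t|\le1$, $\theta\in\mathbb R$ and $R\ne0$. For a standard Gaussian $\zeta$,*

$$\big|\mathbb E\chi(\theta+R\,\sigma(t+\zeta))-b\big|\le\frac4{\gamma|R|}.$$

**Proof:** Let $\varphi$ be the standard Gaussian density. The density $\varrho$ of $\sigma(t+\zeta)$ is given by

$$\varrho(\sigma(w))=\gamma^{-1}|w|^{1-\gamma}\varphi(w-t).$$

This is at most $\gamma^{-1}(1+|w-t|)\varphi(w-t)\le\gamma^{-1}$. As a function of $w$, it is log-concave on each half-line and vanishes at $0$ and $\pm\infty$. A monotone change of variable preserves total variation, so $\varrho$ has total variation at most $4/\gamma$.

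The function $G(s)=\int_0^s(\chi-b)$ is 2-Lipschitz and vanishes on the integers, so $|G|\le1$. Integration by parts gives

$$\mathbb E\chi(\theta+R\,\sigma(t+\zeta))-b=-\frac1R\int G(\theta+Ru)\,d\varrho(u),$$

and the claim follows. ∎

Consider any of the methods above on either cost. Write $u=(u^y,u^z)$, and define

$$s_k=\tau\bar y_k-a\bar z_k,\qquad \pi_k=-\lambda^{-\gamma}\bar u^y_k.$$

Lemma 2 gives $|\pi_k|\le1$. Call iteration $k$ *rising* if $\mathbb E\pi_k\ge b/2$. This property is not random.

**Lemma 4.** *Suppose that*

$$\Lambda\sum_{k<T,\ k\text{ not rising}}\eta_k\le\Delta/8.\tag{11}$$

*Then $\mathbb P(s_k\ge-\Delta/4)\ge c$ for every $k\le T$. If all iterations are rising, then also $\mathbb Es_k\ge2a^2\sum_{j<k}\eta_j$.*

**Proof:** Let $\omega_{i,j}=u^z_{i,j}-\mathbb E_ju^z_{i,j}$. Lemmas 1 and 2 give $|\mathbb E_ju^z_{i,j}|\le2a$. By (8),

$$s_{j+1}-s_j\ge\eta_j(\Lambda\pi_j-2a^2)+a\eta_j\bar\omega_j.$$

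Here $2a^2=b\Lambda/4$, so $|\Lambda\pi_j-2a^2|\le2\Lambda$. Fix $k\le T$ and put

$$Y=\sum_{j<k,\ j\text{ rising}}\eta_j(\Lambda\pi_j-2a^2),\qquad Z=\frac an\sum_{j<k}\sum_{i=1}^n\eta_j\omega_{i,j},\qquad X=Y+Z.$$

By (11), $s_k\ge X-\Delta/4$. If $H$ is the sum of the rising step sizes before $k$, then

$$\mathbb EX=\mathbb EY\ge b\Lambda H/4=2a^2H,\qquad |Y|\le2\Lambda H\le(8/b)\|X\|_{L^2}.\tag{12}$$

When all iterations are rising, $s_k\ge X$, which proves the second claim.

It remains to show that $\mathbb P(X\ge0)\ge c$. Reveal the samples one at a time, so that the $\omega_{i,j}$ are martingale differences. Conditionally, each is a centered copy of $\sigma(t+\zeta)$ for some $|t|\le1$. The variance of $\sigma(t+\zeta)$ is positive and continuous in $t$, and its fourth moment is bounded on $[-1,1]$. Thus $\|\omega_{i,j}\|_{L^4}\le C\|\omega_{i,j}\|_{L^2}$.

By (4) and orthogonality, $\|Z\|_{L^4}\le C\|Z\|_{L^2}$. Together with (12), this yields

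$$\|X\|_{L^4}\le\|Y\|_{L^4}+C\big(\|X\|_{L^2}+\|Y\|_{L^2}\big)\le C\|X\|_{L^2}.$$

If $X=0$ almost surely, we are done. Otherwise, $\mathbb EX\ge0$ gives $\mathbb EX^+\ge\frac12\mathbb E|X|$, and Hölder's inequality gives $\mathbb E|X|\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P(X\ge0)\ge\frac{(\mathbb EX^+)^2}{\mathbb EX^2}\ge\frac{\|X\|_{L^2}^4}{4\|X\|_{L^4}^4}\ge c.\qquad∎$$

For $f=f_\lambda$, Lemmas 2 and 4 show that (11) implies

$$\mathbb E\|\nabla f(\bar x_k)\|^2\ge c\lambda^{1+\gamma}\qquad\text{for all }k\le T.\tag{13}$$

The same holds for $\tilde f_\lambda$ if $\bar y_k\in\lambda\mathbb Z$ for all $k$, because the argument of $F$ at $\bar x_k$ is then $s_k$.

**Proof of Theorem 1:** Use $f_\lambda$, and put $\theta_{i,k}=(y_{i,k}+z_{i,k})/\lambda$. Since $F'\le1$, we have $\partial_yf_\lambda(x_{i,k})\le\lambda(\epsilon+\Psi(\theta_{i,k}))$. Therefore

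$$\pi_k\ge\frac1n\sum_i\chi(\theta_{i,k}).$$

Iteration $0$ is rising because $\chi(0)\ge b$.

For $k\ge1$, condition on $\mathcal F_{k-1}$ and on $\zeta_{j,k-1}$ for all $j\ne i$. The $y$ coordinate has no noise, so (7) gives

$$\theta_{i,k}=\theta-\frac{\eta_{k-1}W_{ii}}\lambda\,\sigma(t+\zeta_{i,k-1}),$$

where $\theta$ and $t\in[-1,1]$ are fixed by the conditioning. Let $A=16/(\gamma b)$. By Lemma 3, iteration $k$ is rising whenever $\eta_{k-1}\ge A\lambda$. Put $\lambda_1=\min\{\lambda_0,1/A\}$.

(i) Take $\lambda=\lambda_1(\Delta/T)^{1/(2+\gamma)}$. An iteration that is not rising has $\eta_k\le2\eta_{k-1}<2A\lambda$. So the left side of (11) is at most

$$2A\epsilon\lambda^{2+\gamma}T\le2\epsilon\Delta\le\Delta/8,$$

and (13) gives the claim.

(ii) Take $\lambda=\lambda_1\eta$. Every iteration is rising, so (13) holds for all $k$. By convexity, $f_\lambda(\bar x_k)-f^*\ge F(s_k)\ge s_k$. Lemma 4 gives $\mathbb Es_k\ge2a^2\eta k=c\eta^{2+\gamma}k$. ∎

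**Proof of Theorem 2:** Put $\lambda_*=\lambda_0\sqrt{\Delta/T}$ and $R=\eta q^\gamma\lambda_*^{\gamma-1}$.

If $R<1$, use $f_{\lambda_*}$. Then $\Lambda\eta T\le\epsilon q^{-\gamma}\lambda_*^2T\le\Delta/8$, so (11) holds even if no iteration is rising.

If $R\ge1$, let $N=\lceil R\rceil$ and use $\tilde f_\lambda$ with $\lambda=\lambda_*(R/N)^{1/(1-\gamma)}$. Then

$$2^{-1/(1-\gamma)}\lambda_*\le\lambda\le\lambda_*,\qquad\eta(q\lambda)^\gamma=N\lambda.$$

At every point with $y\in\lambda\mathbb Z$, the identity $\Psi(0)=-q$ gives $\partial_y\tilde f_\lambda=-q\lambda$, whatever the value of $z$. By induction, $y_{i,k}=kN\lambda$ for all agents. For (5), the same induction shows that the $y$ components of the Laplacian term and of the dual variables stay zero. Thus $\pi_k=q^\gamma\ge b$, and every iteration is rising.

In both cases, (13) gives the bound $c\lambda_*^{1+\gamma}$. ∎

### C. Convergence Analysis

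**Theorem 3.** *Let $\gamma\in[0,1)$ and $T\ge1$, and suppose that Assumptions 2 and 3 hold.*

*(i) Under Assumption 1, run (5) with*

$$\eta=\min\Big\{\sqrt{\frac nT},\ T^{-\frac1{2+\gamma}},\ \frac1{51Q^2}\Big\},\qquad\eta\alpha=\frac1{\rho(L)},\qquad\eta\beta=\frac1{2\sqrt{\rho(L)}}.\tag{14}$$

*Then*

$$\mathcal E_T\le C\Big(\frac1{\sqrt{nT}}+T^{-\frac{1+\gamma}{2+\gamma}}\Big),\qquad\sup_k\mathbb E\delta_k^2\le C\eta^2,\qquad\mathbb Ef(\bar x_T)-f^*\le C.$$

*(ii) Run (6) with $\eta=\min\{\sqrt{n/T},\,T^{-(1-\gamma)/2}\}$. Then*

$$\mathcal E_T\le C\Big(\frac1{\sqrt{nT}}+T^{-\frac{1+\gamma}2}\Big),\qquad\mathbb Ef(\bar x_T)-f^*\le C.$$

*The constants depend only on $\gamma,p,\Delta$ and, in (i), on $Q$.*

The proof uses a consensus estimate and a Lyapunov inequality. For large gradients, the descent term grows only like $\|\nabla f\|^{1+\gamma}$. To recover $\|\nabla f\|^2$, we raise the cost to a power. Define

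$$V=1+f-f^*,\qquad r=\frac{3-\gamma}2,\qquad m_k=\mathbb E\,V(\bar x_k)^r.$$

**Lemma 5.** *In the setting of Theorem 3(i), $\mathbb E\delta_k^2\le8(p+1)(17Q^2\eta)^2$ for all $k$.*

**Lemma 6.** *Suppose that Assumptions 2 and 3 hold, that (8) holds with step $\eta\in(0,1]$, and that $\mathbb E\delta_k^2\le D^2$. Then, with constants depending only on $\gamma$ and $p$,*

$$m_{k+1}\le\Big[1+C\Big(\frac{\eta^2}n+\eta^{\frac2{1-\gamma}}+\eta D^{1+\gamma}+\eta^2D^2\Big)\Big]m_k-c\eta\,\mathbb E\|\nabla f(\bar x_k)\|^2.\tag{15}$$

These lemmas are proved in Appendices A and B.

**Proof of Theorem 3:** In case (i), Lemma 5 allows $D=C\eta$. Since $2/(1-\gamma)\ge2+\gamma$, the bracket in (15) is at most

$$1+C(\eta^2/n+\eta^{2+\gamma})\le1+C/T.$$

In case (ii), $D=0$, and the bracket is again at most $1+C/T$.

Hence $m_k\le e^C(1+\Delta)^r$ for $k\le T$, which bounds $\mathbb Ef(\bar x_T)-f^*$. Summing (15) gives $\mathcal E_T\le C/(\eta T)$. Substituting the step sizes gives the stated rates. ∎

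## IV. Effect of $\gamma$

Below, a method is *tuned* if its constant parameters are chosen from $n$, $T$, the graph and the constants of the problem class. The worst case is then taken over all problems satisfying Assumptions 2 and 3.

**Corollary 1.** *Fix $\gamma\in(0,1)$, $p\ge2$, $\Delta$ and $Q$. Consider any sequence of pairs $(n,T)$ with $T\ge\Delta$, on graphs satisfying Assumption 1. The optimally tuned worst-case value of $\mathcal E_T$ is $\mathcal O(1/\sqrt{nT})$*

- *for the primal-dual method, if and only if $T=\Omega(n^{1+2/\gamma})$;*
- *for the server method, if and only if $T=\Omega(n^{1/\gamma})$.*

*For $\gamma=0$, this value is $\Theta(T^{-1/2})$ for both methods, uniformly in $n$.*

**Proof:** Pad the two-dimensional examples with unused coordinates. Then apply Theorems 1–3 and the identities

$$\sqrt{nT}\;T^{-\frac{1+\gamma}{2+\gamma}}=\big(nT^{-\frac\gamma{2+\gamma}}\big)^{1/2},\qquad\sqrt{nT}\;T^{-\frac{1+\gamma}2}=(nT^{-\gamma})^{1/2}.\qquad∎$$

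Table I includes the values $\gamma=0.7$ and $\gamma=0.5$ used in the two main experiments of [1].

**Table I.** Order of the worst-case transient time.

| $\gamma$ | Primal-dual method | Server method |
|---|---|---|
| $1$ (known upper bounds) | $n^3$ | $n$ |
| $0.7$ | $n^{27/7}$ | $n^{10/7}$ |
| $0.5$ | $n^5$ | $n^2$ |
| $0$ | no speedup | no speedup |

**Remark 1 (the guarantee in [1]).** Theorem 1 of [1] uses $\eta=\sqrt{n/T}$. At $T=2n^3$, it asserts a gradient error of $\mathcal O(n^{-2})$ and $\mathbb Ef(\bar x_T)-f^*=\mathcal O(1)$. Our examples satisfy all its assumptions, yet Theorem 1(ii) gives $\Omega(n^{-1-\gamma})$ and $\Omega(n^{1-\gamma})$ for these quantities. This holds even on the complete graph with weights $1/n$, where $\rho(L)=\rho_2(L)=1$. So for $\gamma\in[\frac12,1)$, neither assertion holds with constants determined by $\gamma$, the dimension, the smoothness, the variance, the initial gap and these eigenvalues.

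**Remark 2 (mini-batches).** Batching does not shorten the transient. With batch size $B$, the noise (9) has variance $1/B$. For $T\ge B\Delta$, let $f_0$ be the cost of Theorem 1(i) with gap $B\Delta$, and set $f(x)=f_0(\sqrt Bx)/B$. Then $f$ satisfies Assumption 2, and the points $\sqrt Bx_{i,k}$ follow a local-step method on $f_0$ with unit variance and steps $B^{(1-\gamma)/2}\eta_k$. Hence

$$\mathcal E_T\ge cB^{-1}(B\Delta/T)^{\frac{1+\gamma}{2+\gamma}}.$$

In this range of $T$, the rate $\mathcal O(1/\sqrt{nBT})$ requires $T=\Omega(Bn^{1+2/\gamma})$.

**Remark 3 (scope).** Theorem 1 concerns a class of algorithms and is not an oracle lower bound. It needs each agent to retain part of its own last noisy step. Without the condition on $W_{ii}$, the class would contain (6). Without the condition on the step sizes, it could simulate (6) by inserting pure averaging steps. The constant in Theorem 1 tends to zero as $\gamma\to1$, and worst-case bounds do not exclude gains on particular data sets.

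## V. Conclusion

For identical costs and symmetric noise, in fixed dimension and on well-conditioned graphs, the powerball primal-dual method with $0<\gamma<1$ reaches linear speedup after $\Theta(n^{1+2/\gamma})$ iterations in the worst case. The server method with a constant step needs $\Theta(n^{1/\gamma})$. The gap arises because a disagreement of size $\eta$ costs $\eta^{1+\gamma}$ in squared gradient norm, whereas it costs $\mathcal O(\eta^2)$ without powerball. We have not determined the sharp dependence on the dimension or on the graph condition number.

## Appendix A: Proof of Lemma 5

Consider an eigenvector of $L$ with eigenvalue $\nu\rho(L)$, where $\nu\in[1/Q,1]$. By (14), the corresponding component of $(x,\eta\beta v)$ follows a linear recursion with input $(-\eta u,0)$ and matrix

$$M_\nu=\begin{pmatrix}1-\nu&-1\\ \nu/4&1\end{pmatrix}.$$

Its characteristic polynomial has discriminant $\nu^2-\nu\le0$, and its determinant is $1-3\nu/4$. So both eigenvalues have modulus at most $\vartheta=\sqrt{1-3/(4Q)}$. Its Frobenius norm is less than $2$, so the Schur form gives

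$$\|M_\nu^j\|\le\Gamma_j:=\vartheta^j+2j\vartheta^{j-1}.$$

Since $1-\vartheta\ge3/(8Q)$, we have $\sum_{j\ge0}\Gamma_j\le\Gamma:=17Q^2$.

Let $U_j^2=\frac1n\sum_i\|u_{i,j}-\bar u_j\|^2$. The initial state is zero, so unrolling the recursion gives $\delta_k\le\eta\sum_{j<k}\Gamma_{k-1-j}U_j$. By Minkowski's inequality,

$$\mathbb E\delta_k^2\le\eta^2\Gamma^2\max_{j<k}\mathbb EU_j^2.\tag{16}$$

Put $d_{i,j}=\nabla f(x_{i,j})-\nabla f(\bar x_j)$. The mean minimizes the sum of squared distances. Using (3) and $|t|^{2\gamma}\le1+t^2$, we get

$$U_j^2\le\frac1n\sum_i\|u_{i,j}-\sigma(\nabla f(\bar x_j))\|^2\le\frac4n\sum_i\big(p+\|d_{i,j}+\xi_{i,j}\|^2\big).$$

Thus $\mathbb EU_j^2\le4(p+1+\mathbb E\delta_j^2)$. Since $8\eta^2\Gamma^2\le1$, induction in (16) gives $\mathbb E\delta_k^2\le8(p+1)\eta^2\Gamma^2$. ∎

## Appendix B: Proof of Lemma 6

We drop the index $k$ where possible. Write $g=\nabla f(\bar x_k)$, $V=V(\bar x_k)$ and $h_i=\mathbb E_ku_i$. Note that $V\ge1$, $\|g\|^2\le2V$, $1<r\le\frac32$ and $2r\gamma\le2$.

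**(i) Descent in one coordinate.** Let $h$ be as in Lemma 1. We claim that, for all real $w,d$ and all $\kappa>0$,

$$w\,h(w+d)-\kappa h(w+d)^2\ge c\,\psi(w)-C\big(|d|^{1+\gamma}+\kappa^{\frac{1+\gamma}{1-\gamma}}\big).\tag{17}$$

Put $t=w+d$, $\mu=|h(t)|\le2|t|^\gamma$ and $\ell=\max\{4|d|,(8\kappa)^{1/(1-\gamma)}\}$. The left side of (17) is at least $\mu(|t|-|d|-\kappa\mu)$.

If $|t|\ge\ell$, then $|d|+\kappa\mu\le|t|/2$. The left side is then at least $\mu|t|/2\ge c\psi(t)$, and $|w|\le2|t|$ gives $\psi(w)\le4\psi(t)$.

If $|t|<\ell$, then $\mu\le2\ell^\gamma$ and $|d|+\kappa\mu\le\ell/2$. The left side is then at least $-\ell^{1+\gamma}$, while $\psi(w)\le|w|^{1+\gamma}\le4\ell^{1+\gamma}$. This proves (17).

Apply (17) to each agent and coordinate, using its conditional noise law. Take $w$ from $g$ and $d$ from $\nabla f(x_i)-g$. We have $\|\bar h\|^2\le\frac1n\sum_i\|h_i\|^2$ and $\sum_l\psi(g_l)\ge\psi(\|g\|)$. Smoothness and Jensen's inequality then give

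$$\langle g,\bar h\rangle-\kappa\|\bar h\|^2\ge c\,\psi(\|g\|)-C\big(\delta^{1+\gamma}+\kappa^{\frac{1+\gamma}{1-\gamma}}\big).\tag{18}$$

**(ii) Expansion of $V^r$.** For every $e\in\mathbb R^p$,

$$V(\bar x_k+e)^r\le V^r+rV^{r-1}\langle g,e\rangle+C\big(V^{r-1}\|e\|^2+\|e\|^{2r}\big).\tag{19}$$

Indeed, (2) gives $0<V(\bar x_k+e)\le V(1+t)$ with $t=(\langle g,e\rangle+\frac12\|e\|^2)/V$. If $\|e\|^2\le V$, then $|t|\le2\|e\|/\sqrt V$, and (19) follows from

$$(1+t)^r\le(1+t)(1+(r-1)t)\le1+rt+t^2.$$

If $\|e\|^2>V$, then both $V(\bar x_k+e)^r$ and $V^{r-1}|\langle g,e\rangle|$ are at most $C\|e\|^{2r}$, so (19) holds again.

**(iii) Moments of the step.** By (3), $\|u_i-\sigma(\nabla f(x_i))\|\le2\sqrt p\,\|\xi_i\|^\gamma$. Since $2r\gamma\le2$, this gives $\mathbb E_k\|u_i-h_i\|^{2r}\le C$. Conditional independence and (4), applied in each coordinate, yield

$$\mathbb E_k\|\bar u-\bar h\|^2\le C/n,\qquad\mathbb E_k\|\bar u-\bar h\|^{2r}\le Cn^{-r}\le C/n.\tag{20}$$

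Lemma 1 gives $\|\bar h\|\le C(\|g\|+\delta)^\gamma$. If $\delta\le\sqrt V$, then $\|\bar h\|\le C\sqrt V$. Otherwise $\delta>1$ and $\|\bar h\|^{2r}\le C\delta^{2r\gamma}\le C\delta^2$. In both cases,

$$\|\bar h\|^{2r}\le C\big(V^{r-1}\|\bar h\|^2+\delta^2\big).\tag{21}$$

**(iv) Combining the estimates.** Put $e=-\eta\bar u$ in (19), and use (20), (21) and $\eta^{2r}\le\eta^2$. This gives

$$\mathbb E_kV(\bar x_{k+1})^r\le V^r-r\eta V^{r-1}\big(\langle g,\bar h\rangle-C\eta\|\bar h\|^2\big)+C\eta^2\Big(\frac{V^{r-1}}n+\delta^2\Big).$$

Since $1+\|g\|\le3\sqrt V$ and $r-1=(1-\gamma)/2$, we have $V^{r-1}\psi(\|g\|)\ge\|g\|^2/3$. Applying (18) with $\kappa=C\eta$, we obtain

$$\mathbb E_kV(\bar x_{k+1})^r\le V^r-c\eta\|g\|^2+CV^{r-1}\Big(\frac{\eta^2}n+\eta^{\frac2{1-\gamma}}+\eta\delta^{1+\gamma}\Big)+C\eta^2\delta^2.$$

Finally, Hölder's inequality gives

$$\mathbb E[V^{r-1}\delta^{1+\gamma}]\le(\mathbb EV)^{\frac{1-\gamma}2}(\mathbb E\delta^2)^{\frac{1+\gamma}2}\le m_kD^{1+\gamma}.$$

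Taking expectations and using $1\le\mathbb EV^{r-1}\le m_k$ proves (15). ∎
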